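# Persistency of Excitation Modulo One: Safety Guarantees from a Single Trajectory under Arbitrary i.i.d. Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks when one recorded trajectory determines the safety probabilities of an unknown stochastic system if nothing is known about the noise law. We consider systems with measured states and additive i.i.d. noise that are linear in unknown coefficients over a known bounded dictionary. The noise need not have moments, a density or any symmetry, and the data may be collected under any causal feedback. We introduce an excitation index $\mathcal I_B$, computed from the empirical characteristic function of the $T$ regressors at frequencies up to $B$. For polynomial dynamics, semialgebraic specifications and a piecewise polynomial controller family, we estimate the finite-horizon failure probabilities of all controllers at once, with prescribed confidence. The error in their square roots is at most $\mathcal I_B^{-1/2}$ times a factor that, like $\log B$, is polynomial in the problem size, the horizon and $\log T$. No constant depends on the coefficients or the noise law. Conversely, for every fixed regressor sequence and every $B$, there is a cubic system with horizon $O(\log 2BT)$ on which an error of order $\min\{1,\mathcal I_B^{-1/2}\}$ is unavoidable. The index therefore characterizes worst-case informativity, up to a polynomial factor and a polynomial change in $\log B$. The classical rank condition does not: binary inputs with an optimal Gramian can require exponentially many samples in the horizon where uniform inputs require polynomially many. The results are statistical, and no efficient algorithm is claimed.

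## I. Introduction

A safety-critical plant is often known only through a log of its operation. The log was recorded under feedback, the run cannot be repeated, and the disturbances were never measured. From it, one would like to know how likely a new controller is to cause a failure. Available answers begin with a hypothesis on the disturbance, such as a bound, a covariance or a smooth density. Such hypotheses concern the tails and the fine structure of the noise law, which a finite log cannot confirm.

**Data-Driven Literature.** For noise-free linear systems, the fundamental lemma [2] reduces informativity to a rank condition. Robust extensions add a prior bound on the disturbance [3], [4]. Lavaei [1] brought this approach to stochastic polynomial systems and posed the problem of nested probabilistic safety guarantees under arbitrary noise. The solution in [1] repeats an experiment from the same initial state. It uses known bounds on the first two moments, together with Gaussianity or a fourth-moment bound, and gives a sufficient condition based on a quadratic certificate.

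Statistical analyses of related models assume Gaussian noise [5], bounded semi-continuous noise [6], or more than two moments [7]. Resampling methods give exact confidence regions under symmetry or exchangeability [8], [9]. However, accuracy in the coefficients does not by itself give accuracy in a failure probability. If the noise has an atom, that probability can be discontinuous in the coefficients.

**Core Contributions.** We keep the i.i.d. additive noise, the known dictionary and the state measurements of [1]. We remove the repeated experiments and all prior information about the noise law.

1. From any causal record with bounded regressors, we estimate the transition probabilities of all sets in a given semialgebraic family. The error bound is computed from the data and holds for every noise law (Theorem 1).
2. For polynomial systems and piecewise polynomial controllers, we obtain two-sided bounds on the true finite-horizon risk of every controller, with no safety margin or stability assumption (Theorem 2). A continuous random component in the regressors gives the rate $T^{-1/2}$ up to logarithms (Proposition 1).
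3. For every fixed regressor sequence, we prove a lower bound in terms of the same index (Theorem 3).

The rank condition keeps the regressors away from a single hyperplane. The new condition keeps them away from every family of equally spaced parallel hyperplanes, down to a spacing of order $1/B$.

**Literature on Safety Certificates.** Stochastic barrier certificates [10] bound the risk when a model is available. Recent PAC versions allow an unknown noise law when the dynamics are known [11], [12]. Zhang and Soudjani [13] treat unknown dynamics without additive structure. They require independent samples and smooth transition densities, and their rate deteriorates with the dimension. We know of no earlier bound on the true risk that holds for unknown dynamics and one feedback trajectory while remaining accurate uniformly over all noise laws.

**Origins of the Techniques.** Fitting a model by making its residuals independent of its regressors goes back to Manski [14]. Our tests follow the minimum-distance idea of Yatracos [15]. Thresholding at a logarithmic loss in Hellinger-type distances appears in [16], [17], and sign-pattern counting in learning theory appears in [18]. The index is an empirical, band-limited form of Cramér's condition [19], related in spirit to the least common denominator of [20]. The proof of Lemma 2 uses level-set truncation in the manner of De Giorgi [21].

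**Organization.** Section II states the problem. Section III gives the construction and the main results. Sections IV–VI contain a discussion, a case study and the conclusion. Proofs are in the Appendix.

## II. Problem Description

### A. Notation

The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$, and $Q=[-1,1]^d$. The indicator of a set $C$ is $1_C$, and $C+b$ is its translate. Constants in $O(\cdot)$ are absolute. Probability spaces are taken complete, so that the suprema below are measurable. For any measure and any integrable $a,b\ge0$, the triangle inequality in $L^2$ gives

$$\Big(\sqrt{\textstyle\int a}-\sqrt{\textstyle\int b}\Big)^2\le\int(\sqrt a-\sqrt b)^2.\tag{1}$$

### B. Preliminaries

A set is *described* by a list of polynomials if it is a Boolean combination of conditions on their signs.

**Definition 1 (Complexity).** A family $\mathcal C$ of subsets of $\mathbb R^n$ has complexity $\ell$ if it consists of the fibers $\{y:(y,c)\in S\}$, $c\in\mathbb R^p$, of one set $S$, where $n+p\le\ell$ and $S$ is described by at most $2^\ell$ polynomials of degree at most $2^\ell$.

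We use three published facts.

- **(F1)** [23] Any $M$ polynomials of degree at most $D$ in $p$ variables realize at most $(50MD)^p$ sign vectors.
- **(F2)** [24] If a subset of $\mathbb R^{k+l}$ is described by $M$ polynomials of degree at most $D$, with $M,D\ge2$, then its projection to $\mathbb R^l$ is described by $(MD)^{O(kl)}$ polynomials of degree $D^{O(k)}$.
- **(F3)** [25] Suppose a family of sets has at most $N$ traces on any $2M$ points. The empirical law of $M$ i.i.d. samples deviates from the true law by more than $\tau$ on some member with probability at most $4Ne^{-M\tau^2/8}$.

### C. Stochastic Nonlinear Systems

Consider

$$\Upsilon:\quad x^+=f(x,u)+\Phi h(x,u)+\varsigma,\tag{2}$$

with operating region $X\subseteq\mathbb R^n$ and input set $U\subseteq\mathbb R^m$. The matrix $\Phi\in\mathbb R^{n\times d}$ is unknown. The noise is i.i.d. with an unknown Borel law $\nu$ on $\mathbb R^n$. The model of [1] is the case $f=0$, $\Phi=[A\;\,B]$, $h=[\mathcal F(x);\mathcal G(x)u]$.

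**Assumption 1.** The maps $f$ and $h$ are known and measurable, and $|h|\le1$ on $X\times U$.

Any dictionary that is bounded on $X\times U$ can be rescaled in this way.

**Assumption 2.** The data are $T$ transitions $(x_t,u_t,x_t^+)$ of (2), with noise values $\varsigma_1,\dots,\varsigma_T$. Each $(x_t,u_t)\in X\times U$ is a measurable function of $\varsigma_1,\dots,\varsigma_{t-1}$ and of a random seed independent of the noise.

Write $h_t=h(x_t,u_t)$ and $y_t=x_t^+-f(x_t,u_t)$, so that $y_t=\Phi h_t+\varsigma_t$.

**Remark 1 (On Leaving $X$).** Assumption 2 covers a single trajectory under any causal feedback. If the trajectory can leave $X$, keep the first $T$ transitions that start in $X\times U$, and count the noise of the discarded steps as part of the seed. If fewer than $T$ occur, issue no certificate. Completing such a record with fictitious transitions shows that the bounds below on the probability of a wrong certificate still hold.

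### D. Safety Specification

Let $X_\delta\subseteq X$ be the unsafe set, $X_s=X\setminus X_\delta$ the safe set, $X_\eta\subseteq X_s$ the initial set, and $\mathcal T\ge1$ the horizon. Controllers have the form $u(k)=\pi_k(x(k),\theta)\in U$, with $\theta\in\mathbb R^q$.

**Definition 2 (Risk).** The risk $\beta(\theta,x_0)$ is the probability that the closed loop started at $x_0$ leaves $X_s$ at some time $k\le\mathcal T$. We set $\beta(\theta)=\sup_{x_0\in X_\eta}\beta(\theta,x_0)$.

The next assumption is needed only for multi-step guarantees.

**Assumption 3.** The maps $f,h$ are polynomial. For some $\varkappa\ge2$, each $\pi_k$ is piecewise polynomial in $(x,\theta)$ with at most $\varkappa$ pieces. Each piece, and the set $X_s$, is described by at most $\varkappa$ polynomials. All degrees are at most $\varkappa$.

Only $\log\varkappa$ enters the bounds. Saturated polynomial feedback, which has $3^m$ pieces, is therefore included at polynomial cost.

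> **Problem 1.** Without any knowledge of $\Phi$ or $\nu$, compute bounds $\beta_1(\theta)$ from the data such that
> $$\mathbb P\{\beta(\theta)\le\beta_1(\theta)\text{ for all }\theta\}\ge1-\beta_2,$$
> where $\beta_2\in(0,1)$ is prescribed. Determine which property of the data allows these bounds to be close to the true risks.

## III. Data-Driven Design of Safety Certificates

### A. The Excitation Index

**Definition 3 (Excitation Modulo One).** For $B\ge1$, let

$$\chi(\xi)=\frac1T\sum_{t=1}^Te^{i\langle\xi,h_t\rangle},\qquad \mathcal I_B=T\min_{1\le|\xi|\le B}\big(1-|\chi(\xi)|^2\big).\tag{3}$$

We have $0\le\mathcal I_B\le T$. The index vanishes exactly when, for some admissible $\xi$, the numbers $\langle\xi,h_t\rangle/2\pi$ all agree modulo one. Also,

$$2T\big(1-|\chi(\xi)|^2\big)=\frac1T\sum_{s,t}\big|e^{i\langle\xi,h_t-h_s\rangle}-1\big|^2.\tag{4}$$

Let $\lambda_{\min}$ be the least eigenvalue of the centered Gramian $\sum_t(h_t-\bar h)(h_t-\bar h)^\top$. Since $0.7z^2\le|e^{iz}-1|^2\le z^2$ for $|z|\le2$, identity (4) gives $0.7\lambda_{\min}\le\mathcal I_1\le\lambda_{\min}$. Classical persistency of excitation is thus the case $B=1$.

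### B. The Data-Conformity Set

Fix a family $\mathcal C$ of complexity $\ell$ before seeing the data, and put

$$\Lambda=\ell+nd+\log_2(T/\beta_2).$$

For $\Delta\in\mathbb R^{n\times d}$, define the thickened boundary

$$\partial_\Delta C=\{y:\ y+\Delta Q\text{ meets both }C\text{ and its complement}\}.$$

Let $\mathcal D$ consist of all translates of the sets $C$ and $\partial_\Delta C$, over all $C\in\mathcal C$ and all $\Delta$. This family has $O(\Lambda)$ parameters. A thickened boundary is the intersection of two projections, each eliminating $d$ variables. By (F2), there is an absolute constant $c_0\ge1$ such that $\mathcal D$ is described by at most $J$ polynomials of degree at most $J$, where

$$L=\lceil c_0\Lambda^3\rceil,\qquad J=2^L.$$

Note that $T,d,1/\beta_2\le J$. For a sufficiently large absolute constant $c_1$, set

$$\sigma=J^{-6},\qquad\gamma=J^{-12},\qquad B=J^{13},\qquad\rho=c_1\Lambda^{5/2}.\tag{5}$$

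Round each coordinate of $h_t$ toward zero to obtain a point $g_t$ of the grid $\mathbb G=\gamma\mathbb Z^d\cap Q$. For a candidate matrix $\Psi$, define the residuals $r_t^\Psi=y_t-\Psi h_t$. Let $\nu_k^\Psi$ be the empirical law of the first $k$ residuals, and write $\nu^\Psi=\nu_T^\Psi$.

For $k\in\{1,2,4,\dots\}$ with $k<T$, let $\mathcal N_k=\{k+1,\dots,\min(2k,T)\}$. Let $\mathcal R_k$ consist of the sets

$$\{g\in\mathbb G:\nu_k^\Psi(D-\Delta g)\ge\tau\},\qquad\{g\in\mathbb G:\nu_k^\Psi(D-\Delta g)\le\tau\},$$

over all matrices $\Psi,\Delta$, all $D\in\mathcal D$ and all $\tau\in\mathbb R$. This finite family depends only on the first $k$ transitions.

**Definition 4 (Data Conformity).** A matrix $\Psi$ belongs to $\mathcal M$ if, for every such $k$, every $D\in\mathcal D$, every $\Delta$ and every $R\in\mathcal R_k$,

$$\Big|\sqrt{\nu_k^\Psi(D)}-\sqrt{\nu^\Psi(D)}\Big|\le\rho/\sqrt k,\tag{6a}$$

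$$\Bigg|\sqrt{\sum_{t\in\mathcal N_k,\,g_t\in R}1_D(r_t^\Psi+\Delta g_t)}-\sqrt{\sum_{t\in\mathcal N_k,\,g_t\in R}\nu_k^\Psi(D-\Delta g_t)}\Bigg|\le\rho.\tag{6b}$$

Condition (6b) asks that past residuals predict future residuals on each tested group of regressors. The regressors are rounded because finite VC dimension alone does not give uniform convergence under feedback [22].

**Lemma 1 (Conformity of the True System).** Under Assumptions 1 and 2, with probability at least $1-\beta_2$, we have $\Phi\in\mathcal M$ and

$$\big|\sqrt{\nu^\Phi(D)}-\sqrt{\nu(D)}\big|\le\rho/(2\sqrt T)\qquad\text{for all }D\in\mathcal D.$$

The index enters through the next lemma, which turns control along the recorded differences into control in every direction.

**Lemma 2 (From Recorded to Arbitrary Shifts).** Let $G:\mathbb R^d\to[0,1]$ be measurable and let $V\ge1$. Suppose that, for all $a\in\mathbb R^d$ and $v\in\gamma Q$,

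$$\frac1T\sum_{s,t}\big(G(a+h_t-h_s)-G(a)\big)^2\le V,\qquad\big(G(a+v)-G(a)\big)^2\le\frac1T.$$

Then $|G(h)-G(0)|\le1500\,dL\sqrt{V/\mathcal I_B}$ whenever $|h|\le1$.

### C. Main Results

For $\Psi\in\mathcal M$, the *fitted system* is (2) with $(\Phi,\nu)$ replaced by $(\Psi,\nu^\Psi)$. Hats denote its probabilities, expectations and risks.

**Theorem 1 (Transition Probabilities).** Let Assumptions 1 and 2 hold, and let $\mathcal C$ be a fixed family of complexity $\ell$. Take $B$ as in (5), so that $\log B=O(\Lambda^3)$, and put

$$\varepsilon=c_2\,\Lambda^8/\sqrt{\mathcal I_B},\tag{7}$$

where $c_2$ is a sufficiently large absolute constant. With probability at least $1-\beta_2$, the set $\mathcal M$ is nonempty and every $\Psi\in\mathcal M$ satisfies

$$\Big|\sqrt{\mathbb P(x^+\in C\mid x,u)}-\sqrt{\widehat{\mathbb P}(x^+\in C\mid x,u)}\Big|\le\varepsilon$$

for all $C\in\mathcal C$ and all $(x,u)\in X\times U$.

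Excitation is not assumed here. A poor experiment produces a large, possibly infinite, value of $\varepsilon$, and the user can see this from the data.

**Theorem 2 (Data-Driven Safety Guarantee).** Let Assumptions 1–3 hold. There is a family $\mathcal C$, determined by the known part of the problem, with complexity

$$\ell=O\big(q+nd+\mathcal T(n+\log\varkappa)\big),$$

for which the following holds on the event of Theorem 1. For every $\Psi\in\mathcal M$, every $\theta$ and every $x_0\in X_s$,

$$\Big|\sqrt{\beta(\theta,x_0)}-\sqrt{\hat\beta(\theta,x_0)}\Big|\le\mathcal T\varepsilon.\tag{8}$$

Consequently, $\beta_1(\theta)=\big(\hat\beta(\theta)^{1/2}+\mathcal T\varepsilon\big)^2$ satisfies

$$\beta(\theta)\le\beta_1(\theta)\le\big(\sqrt{\beta(\theta)}+2\mathcal T\varepsilon\big)^2\qquad\text{for all }\theta.\tag{9}$$

Because (9) holds for all $\theta$ at once, the controller may be chosen using the same data. Minimizing $\beta_1$ approaches the least true risk in the controller family as $\varepsilon\to0$.

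**Algorithm 1 (Certification from one trajectory).**

1. Record $T$ transitions, and compute $\mathcal I_B$ and $\varepsilon$.
2. Select any $\Psi\in\mathcal M$. If there is none, issue no certificate.
3. Choose $\theta$ on the fitted system, and report $\beta_1(\theta)$ with confidence $1-\beta_2$.

Barrier certificates also transfer from the fitted system. This does not require Assumption 3, so the dictionary may contain, for example, trigonometric terms.

**Corollary 1 (Barrier Certificates).** Under Assumptions 1 and 2, let $\mathcal C$ be the family of strict superlevel sets of polynomials of a fixed degree. On the event of Theorem 1, the following holds for every such polynomial $\mathcal B\ge0$, all $\delta,\tau>0$ and all $(x,u)\in X\times U$. If $\bar{\mathcal B}=\min\{\mathcal B,\delta\}$ satisfies $\widehat{\mathbb E}[\bar{\mathcal B}(x^+)\mid x,u]\le\kappa\bar{\mathcal B}(x)+\psi$, then

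$$\mathbb E[\bar{\mathcal B}(x^+)\mid x,u]\le(1+\tau)\big(\kappa\bar{\mathcal B}(x)+\psi\big)+(1+\tau^{-1})\delta\varepsilon^2.$$

The truncation is needed because the noise may have no moments. We next show that the index can grow linearly along a dependent trajectory.

**Proposition 1 (Attaining the Excitation).** Let Assumptions 1 and 2 hold, with $X\times U$ compact. Let $h$ be polynomial, and suppose that its components and the constant $1$ are linearly independent. Let $z_t$ collect the coordinates of $(x_t,u_t)$ on which $h$ depends.

Suppose there are an integer $k_0\ge1$ and numbers $p,r_0>0$ with the following property. For $t>k_0$, the conditional law of $z_t$ given $z_1,\dots,z_{t-k_0}$ dominates $p$ times the uniform law on a cube of side $r_0$, whose position may depend on the past.

Then there is $c\in(0,1]$, depending only on $h$, $X\times U$ and $r_0$, such that $\mathcal I_B\ge cpT/2$ with probability at least $1-\beta_2$ whenever

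$$T\ge\frac{c_3k_0}{(cp)^2}\Big(d\log\frac{2B}{cp}+\log\frac{2k_0}{\beta_2}\Big).$$

Here $c_3$ is an absolute constant.

Only $\log B$ appears in this requirement, so the large frequency range in (5) costs polynomially many samples. The converse applies to every regressor sequence and every frequency range.

**Theorem 3 (Necessity of the Index).** Fix $d,T\ge1$ and any $B\ge1$. There is a five-state model (2), with cubic $f$, dictionary $h(x,u)=u$ and $U$ the unit ball, together with a specification of horizon $\mathcal T=O(\log 2BT)$, that has the following property.

For every fixed input sequence $h_1,\dots,h_T\in U$, there are two pairs $(\Phi,\nu)$ with bounded noise, and a constant controller, such that any estimator of that controller's risk from the resulting trajectory has error at least

$$\frac1{160}\min\big\{1,\mathcal I_B^{-1/2}\big\}$$

with probability at least $1/4$ under one of the two pairs. Assumptions 1–3 hold for this example, with $\varkappa=O(1)$.

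## IV. Discussion

**Rare Failures.** The square roots in (8) matter for small risks. By (9), the certificate is within a factor of four of a true risk $\beta$ once $\mathcal I_B\ge4c_2^2\mathcal T^2\Lambda^{16}/\beta$. Under Proposition 1, the required record length thus scales as $1/\beta$ up to logarithms, rather than $1/\beta^2$.

**Identification vs. Certification.** The matrix $\Phi$ cannot be estimated at a rate that is uniform over noise laws, because the noise can be arbitrarily diffuse. Nor is the risk uniformly continuous in $\Phi$, because the noise can be arbitrarily concentrated. Theorem 1 shows that these two difficulties offset each other. When $\mathcal I_B$ is large, any coefficient error that changes a relevant probability is visible in the residuals.

**Repeating a Fixed Input.** Suppose one dictionary coordinate takes only $k$ values in the record. This happens when the dictionary contains an input coordinate and a sequence of length $k$ is replayed, as in [1]. By Dirichlet's theorem, some integer $1\le j\le\lceil\sqrt T\rceil^k$ brings all $k$ values, after multiplication by $j$, within $T^{-1/2}$ of integers. Hence $\mathcal I_B\le4\pi^2$ for $B\ge2\pi\lceil\sqrt T\rceil^k$. In the worst case, therefore, the number of input levels must grow with the horizon if $T$ is to remain polynomial. This does not conflict with [1], whose certificate is a one-sided bound based on prior moments.

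**Limitations.**

- Finding a point of $\mathcal M$ is a semialgebraic problem, and computing $\mathcal I_B$ is a nonconvex minimization. We give no efficient method for either, and the powers of $\Lambda$ are too large for direct numerical use.
- At complexity $\ell$, with $\ell$ large relative to $d+\log T$, Theorem 3 forces excitation up to $\log B$ of order $\ell$. Theorem 1 uses $\log B=O(\Lambda^3)$. We have not closed this gap.
- The converse is a worst case over systems. A particular system, or a specification with a margin, may need much less excitation.
- The states are measured exactly, the horizon is finite, and the safety of the experiment itself is not guaranteed.

## V. Case Study

Binary inputs are known to be poor for nonlinear identification because they cannot separate powers of the input [27]. The system of Theorem 3 shows a different obstruction, since its unknown part is linear in the input.

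Take $d=1$ and apply $T$ inputs $\pm1$, with each sign used equally often. The centered Gramian equals $T$, the largest possible value. However, $\chi(\pi)=-1$, so $\mathcal I_\pi=0$. By Theorem 3, these data cannot reliably determine, to within $1/160$, the risk of a constant controller over a horizon $\mathcal T=O(\log T)$. A record exponentially long in the horizon is therefore insufficient. The noise in this example is bounded, and its density is within ten percent of a uniform density.

Now drive the same system with independent inputs uniform on $[-1,1]$. Proposition 1 applies with $k_0=p=1$. By Theorem 2, a number of samples polynomial in $\mathcal T$ determines the risks of all constant controllers to any fixed accuracy, although the expected Gramian per sample is about three times smaller.

## VI. Conclusion

For polynomial systems with measured states and additive i.i.d. noise, one feedback trajectory can certify the finite-horizon risks of a whole controller family without prior information about the noise law. The accuracy is governed by an observable index that measures how far the regressors are from being periodic in some direction. The same index gives a lower bound for every fixed regressor sequence. Efficient implementations, and the exact frequency range needed at a given complexity, remain open.

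## Appendix: Proof of Statements

### Proof of Lemma 1

**Counting the tests.** Fix the first $k$ transitions. A member of $\mathcal R_k$ is determined by one of $O(T)$ threshold choices and by the memberships $y_s-\Psi h_s+\Delta g\in D$, for $s\le k$ and $g\in\mathbb G$. These memberships depend on the signs of at most $T|\mathbb G|J$ polynomials of degree at most $J$ in $O(\Lambda)$ variables. Since $\log|\mathbb G|=O(dL)=O(\Lambda^4)$, fact (F1) gives $\log|\mathcal R_k|=O(\Lambda^5)$.

**A uniform bound under feedback.** Consider at most $T$ steps in which $g_t\in\mathbb G$ is chosen causally. Fix a family $\mathcal R$ of subsets of $\mathbb G$ with $\log|\mathcal R|=O(\Lambda^5)$, and put $\delta_0=\beta_2/(3T)$. We claim that, with probability at least $1-\delta_0$,

$$\Bigg|\sqrt{\sum_{t:\,g_t\in R}1_D(\varsigma_t+\Delta g_t)}-\sqrt{\sum_{t:\,g_t\in R}\nu(D-\Delta g_t)}\Bigg|\le\frac\rho2\tag{10}$$

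for all $R\in\mathcal R$, $D\in\mathcal D$ and $\Delta$.

Draw a pool of $M=J^{c}$ independent samples from $\nu$, where $c$ is a large absolute integer. Let $\tilde\nu$ be its empirical law. Run the same causal rule with noise drawn from the pool with replacement. Conditional on the drawn indices being distinct, this noise is i.i.d. with law $\nu$. The substitution therefore changes the probability of (10) by at most $T^2/M\le\delta_0/3$. By (F1) and (F3), except with probability $\delta_0/3$,

$$\sup_{D\in\mathcal D}|\tilde\nu(D)-\nu(D)|\le1/T.\tag{11}$$

Condition on the pool. By (F1), the sets $\{(g,y):g\in R,\ y+\Delta g\in D\}$ have $e^{O(\Lambda^5)}$ traces on the product of $\mathbb G$ and the pool. Fix one trace. Let $S$ be the first sum in (10), and let $P$ be the second sum with $\tilde\nu$ in place of $\nu$. Successive conditioning gives

$$\mathbb E\exp\big(\lambda S-(e^\lambda-1)P\big)\le1\qquad(\lambda\in\mathbb R).$$

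For $s,p>0$, the choice $\lambda=\log(s/p)$ gives

$$\lambda s-(e^\lambda-1)p=s\log(s/p)-s+p\ge(\sqrt s-\sqrt p)^2.$$

By Markov's inequality, the event $\{S=s,P\le p\}$ for $p<s$, and the event $\{S=s,P\ge p\}$ for $p>s$, each have probability at most $e^{-(\sqrt s-\sqrt p)^2}$. The cases $s=0$ and $p=0$ follow by limits. Summing over the integer values of $s$ yields

$$\mathbb P\big(|\sqrt S-\sqrt P|\ge z\big)\le2(T+1)e^{-z^2}.$$

Take $z=\rho/2-1$. For large $c_1$, the union over all traces has probability at most $\delta_0/3$. By (11), replacing $\tilde\nu$ by $\nu$ changes $\sqrt P$ by at most $1$. This proves (10).

**Conformity.** Apply (10) to the first $k$ steps, with $R=\mathbb G$ and $\Delta=0$, for every dyadic $k<T$ and for $k=T$. This gives

$$\big|\sqrt{\nu_k^\Phi(D)}-\sqrt{\nu(D)}\big|\le\rho/(2\sqrt k),\tag{12}$$

which implies (6a) and the last claim of the lemma.

Next, condition on the seed and the first $k$ noise values, so that $\mathcal R_k$ is fixed. Apply (10) to the block $\mathcal N_k$. Since $|\mathcal N_k|\le k$, (1) and (12) show that replacing $\nu$ by $\nu_k^\Phi$ costs at most a further $\rho/2$. This is (6b). We used (10) at most $3T$ times, which completes the proof. ∎

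### Proof of Lemma 2

The claim is trivial if $\mathcal I_B<2^{15}$, so assume otherwise. Fix $h$ with $|h|\le1$.

**An $L^2$ inequality.** Define the measure

$$\mathfrak m=\frac1T\sum_{s,t}\delta_{h_t-h_s}+T\cdot\mathrm{Unif}(\gamma Q).$$

It is symmetric, has mass $2T$, and is supported in $\{|v|\le2\}$. Write $\Gamma_F(a)=\int|F(a+v)-F(a)|^2\,d\mathfrak m(v)$. The hypotheses give $\Gamma_G\le2V$.

We claim that, for all $\xi$,

$$\int|e^{i\langle\xi,v\rangle}-1|^2\,d\mathfrak m(v)\ge\mathcal I_B\min\{1,|\xi|^2\}.$$

- For $1\le|\xi|\le B$, this follows from (4).
- For $|\xi|<1$, it follows from the case $|\xi|=1$, because $\sin(\tau z)\ge\tau\sin z$ for $\tau,z\in[0,1]$.
- For $|\xi|>B\ge2\sqrt d/\gamma$, some coordinate satisfies $|\gamma\xi_j|\ge2$. The uniform part of $\mathfrak m$ then contributes $2T\big(1-\prod_j\frac{\sin\gamma\xi_j}{\gamma\xi_j}\big)\ge T\ge\mathcal I_B$.

Since $|e^{i\langle\xi,h\rangle}-1|^2\le4\min\{1,|\xi|^2\}$, Plancherel's theorem gives

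$$\|F(\cdot+h)-F\|_{L^2}^2\le\frac4{\mathcal I_B}\int\Gamma_F(a)\,da\qquad(F\in L^2).\tag{13}$$

**Localization.** Let $w(a)=e^{-|a|/\sqrt T}$. For $|v|\le2$ we have $|w(a+v)-w(a)|\le7w(a)/\sqrt T$, so $\Gamma_w\le98w^2$.

Suppose that $|Z|\le1$, that $\Gamma_Z\le A$, and that $Z$ vanishes outside a set $S$. Only pairs with $a\in S$ or $a+v\in S$ contribute to $\int\Gamma_{wZ}$. By symmetry of $\mathfrak m$,

$$\int\Gamma_{wZ}\le2\int_S\Gamma_{wZ}\le4\int_S\big(w^2\Gamma_Z+\Gamma_w\big)\le4(A+98)\int_Sw^2.\tag{14}$$

**Choice of a level.** Set

$$\lambda^2=\frac{\mathcal I_B}{2^{13}V},\qquad H(a)=\lambda|G(a+h)-G(a)|,\qquad W_j=\int_{\{H>j\}}w^2,\qquad K=14dL.$$

Then $\Gamma_H\le8\lambda^2V$. Suppose, for contradiction, that $H(0)>K+2$.

On $\gamma Q$, the function $H$ differs from $H(0)$ by at most $2\lambda/\sqrt T\le1$. Hence $W_{K+1}\ge e^{-2}(2\gamma)^d$. Also $W_1\le\int w^2\le(dT)^{d/2}\le J^d$. Therefore $W_1/W_{K+1}\le J^{14d}=2^K$, and some $j\in\{1,\dots,K\}$ satisfies

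$$0<W_j\le2W_{j+1}.\tag{15}$$

**The contradiction.** For $\tau\in[-2,2]$, put

$$Z_\tau=\min\{1,(H-j)_+\}\,e^{i\tau\lambda G},\qquad F_\tau=wZ_\tau.$$

We have $\Gamma_{Z_\tau}\le2\Gamma_H+2\tau^2\lambda^2\Gamma_G\le32\lambda^2V$. By (13) and (14),

$$\|F_\tau(\cdot+h)-F_\tau\|_{L^2}^2\le\alpha W_j,\qquad\text{where }\alpha=\frac{16(32\lambda^2V+98)}{\mathcal I_B}<\frac18.$$

Now use the identity

$$F_0(a)\big(e^{i\tau\lambda G(a+h)}-e^{i\tau\lambda G(a)}\big)=\big[F_\tau(a+h)-F_\tau(a)\big]-e^{i\tau\lambda G(a+h)}\big[F_0(a+h)-F_0(a)\big].$$

It gives $\int F_0^2\,|e^{i\tau H}-1|^2\le4\alpha W_j$. The average of $|e^{i\tau H}-1|^2$ over $\tau\in[-2,2]$ is $2\big(1-\frac{\sin2H}{2H}\big)$, which is at least $1$ when $H\ge1$. Moreover, $F_0=w$ on $\{H>j+1\}$. Thus $W_{j+1}\le4\alpha W_j<W_j/2$, contradicting (15).

We conclude that $|G(h)-G(0)|\le(K+2)/\lambda\le1500\,dL\sqrt{V/\mathcal I_B}$. ∎

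### An Auxiliary Lemma

**Lemma 3 (Random Shifts Avoid Boundaries).** Let $z$ be uniform on $\omega Q$, with $\omega>0$, and fix $b\in\mathbb R^n$ and $\Delta\in\mathbb R^{n\times d}$.

(a) For $D\in\mathcal D$ and $v\in\mathbb R^d$,
$$\mathbb P\big(1_D(b+\Delta z)\ne1_D(b+\Delta(z+v))\big)\le J^2|v|_1/(2\omega).$$

(b) If $D$ is a translate of a member of $\mathcal C$, then
$$\mathbb P\big(b+\Delta z\in\partial_{\sigma\Delta}D\big)\le2dJ^2\sigma/\omega.$$

*Proof.* Let $E=\{a:b+\Delta a\in D\}$. On any line, $1_E$ is locally constant outside a set of at most $J^2$ breakpoints. These are the roots of those describing polynomials that do not vanish identically on the line.

For (a), move from $z$ to $z+v$ one coordinate at a time. The $j$th move can change $1_E$ only if its segment contains a breakpoint. Given the other coordinates of $z$, this has probability at most $J^2|v_j|/(2\omega)$.

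For (b), let $A_j$ be the set of $a$ such that $1_E$ is nonconstant on $a+\sigma([-1,1]^j\times\{0\}^{d-j})$. Then $A_0=\emptyset$, and the event in (b) is $\{z\in A_d\}$. Each $A_j$ is the preimage of $\partial_{\Delta_j}D\in\mathcal D$, where $\Delta_j$ is $\sigma\Delta$ with its last $d-j$ columns set to zero.

If $a\in A_j\setminus A_{j-1}$, then $1_E$ or $1_{A_{j-1}}$ is nonconstant on the segment $a+[-\sigma,\sigma]\mathbf e_j$. Otherwise $1_E$ would be constant on every slice of the box, with the same value on all slices. So this segment contains one of at most $2J^2$ breakpoints, which has probability at most $2J^2\sigma/\omega$. Summing over $j$ proves (b). ∎

### Proof of Theorem 1

We first compare two arbitrary members $\Psi,\Psi'$ of $\mathcal M$. This part is deterministic. Write

$$\Delta=\Psi-\Psi',\qquad r_t=r_t^\Psi,\qquad r'_t=r_t^{\Psi'}=r_t+\Delta h_t,\qquad\mu=\nu^\Psi,\qquad\mu'=\nu^{\Psi'}.$$

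**Step 1: Agreement on the recorded regressors.** Suppose that $D\in\mathcal D$ is insensitive to rounding, in the sense that

$$1_D(r_s+\Delta h_t)=1_D(r_s+\Delta g_t)\qquad\text{for all }s,t.\tag{16}$$

We claim that

$$\sum_{t=1}^T\Big(\sqrt{\mu(D-\Delta h_t)}-\sqrt{\mu'(D)}\Big)^2\le V_0:=25\rho^2\Lambda^2.\tag{17}$$

Fix a block $\mathcal N_k$, and put $q(g)=\nu_k^\Psi(D-\Delta g)$ and $p=\nu_k^{\Psi'}(D)$. By (16), $1_D(r_t+\Delta g_t)=1_D(r'_t)$. Apply (6b) to $\Psi$ with the matrix $\Delta$, and to $\Psi'$ with the zero matrix. The two counts coincide, so for every $R\in\mathcal R_k$,

$$\Bigg|\sqrt{\sum_{t\in\mathcal N_k,\,g_t\in R}q(g_t)}-\sqrt{\sum_{t\in\mathcal N_k,\,g_t\in R}p}\Bigg|\le2\rho.$$

For $\tau>0$, both $\{\sqrt q\ge\sqrt p+\tau\}$ and $\{\sqrt q\le\sqrt p-\tau\}$ belong to $\mathcal R_k$. Hence at most $8\rho^2/\tau^2$ indices of the block satisfy $|\sqrt{q(g_t)}-\sqrt p|\ge\tau$. The $i$th largest squared deviation is therefore at most $8\rho^2/i$, and their sum is at most $8\rho^2(1+\ln T)$.

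By (6a), passing from $\nu_k^\Psi,\nu_k^{\Psi'}$ to $\mu,\mu'$ changes each deviation by at most $2\rho/\sqrt k$. By (16), $\mu(D-\Delta g_t)=\mu(D-\Delta h_t)$. So each block contributes at most $16\rho^2(1+\ln T)+8\rho^2$ to the sum in (17). There are at most $\Lambda$ blocks, and the index $t=1$ contributes at most $1$. This proves (17).

**Step 2: Smoothing.** Let $D\in\mathcal D$ be arbitrary, and let $\zeta$ be uniform on $\sigma Q$. Define

$$G_D(a)=\sqrt{\mathbb E_\zeta\,\mu\big(D-\Delta(a+\zeta)\big)},\qquad G'_D(a)=\sqrt{\mathbb E_\zeta\,\mu'\big(D-\Delta(a+\zeta)\big)}.$$

By Lemma 3(a), the set $D-\Delta(a+\zeta)$ violates (16) with probability at most $T^2J^2d\gamma/(2\sigma)\le1/T$. When it does, the sum in (17) is still at most $T$. Averaging over $\zeta$ and using (1), we obtain for every $a$

$$\sum_t\big(G_D(a+h_t)-G'_D(a)\big)^2\le V_0+1.\tag{18}$$

Exchanging $\Psi$ and $\Psi'$ replaces $\Delta$ by $-\Delta$. Since $\zeta$ is symmetric, the same argument gives

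$$\sum_s\big(G'_D(a-h_s)-G_D(a)\big)^2\le V_0+1.\tag{19}$$

Insert $G'_D(a-h_s)$ between $G_D(a-h_s+h_t)$ and $G_D(a)$. Applying (18) at each point $a-h_s$, and (19) at $a$, gives

$$\frac1T\sum_{s,t}\big(G_D(a+h_t-h_s)-G_D(a)\big)^2\le4(V_0+1).$$

For $v\in\gamma Q$, the laws of $\zeta$ and $\zeta+v$ are within $d\gamma/(2\sigma)\le1/T$ in total variation. Hence

$$\big(G_D(a+v)-G_D(a)\big)^2\le\big|G_D(a+v)^2-G_D(a)^2\big|\le1/T.$$

**Step 3: Passing to all regressors.** Lemma 2 now gives

$$|G_D(h)-G_D(0)|\le\varepsilon_0:=3000\,dL\sqrt{(V_0+1)/\mathcal I_B}\qquad(|h|\le1).\tag{20}$$

By (18) at $a=0$, and because $\mathcal I_B\le T$, some index $t$ satisfies

$$|G_D(h_t)-G'_D(0)|\le\sqrt{(V_0+1)/T}\le\varepsilon_0.\tag{21}$$

Together these give $|G_D(h)-G'_D(0)|\le3\varepsilon_0$ for all $|h|\le1$ and all $D\in\mathcal D$.

**Step 4: Removing the smoothing.** Let $D$ be a translate of a member of $\mathcal C$, and put $A=\partial_{\sigma\Delta}D\in\mathcal D$. Let $z$ be uniform on $d^{-1}Q$, which lies in the unit ball. Lemma 3(b), applied for each residual and each value of $\zeta$, gives

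$$\mathbb E_z\,G_A(z)^2\le2d^2J^2\sigma\le1/T.$$

So $G_A\le\varepsilon_0$ at some point of the unit ball. Applying (20) and (21) to $A$ yields

$$G_A(h)\le3\varepsilon_0\quad(|h|\le1),\qquad G'_A(0)\le4\varepsilon_0.$$

If $1_D(y)\ne1_D(y+\Delta\zeta)$ with $\zeta\in\sigma Q$, then $y+\Delta\zeta\in A$. Consequently,

$$\big|\mu(D-\Delta h)-G_D(h)^2\big|\le G_A(h)^2,\qquad\big|\mu'(D)-G'_D(0)^2\big|\le G'_A(0)^2.$$

Using $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ and Step 3, we conclude that

$$\Big|\sqrt{\mu(D-\Delta h)}-\sqrt{\mu'(D)}\Big|\le10\varepsilon_0\qquad(|h|\le1).\tag{22}$$

**Step 5: Probabilistic guarantee.** Work on the event of Lemma 1, and let $\Psi\in\mathcal M$. Apply (22) to the pair $(\Phi,\Psi)$, with $h=h(x,u)$ and $D=C-f(x,u)-\Psi h$. The two probabilities in (22) are then $\nu^\Phi(C-f(x,u)-\Phi h)$ and $\widehat{\mathbb P}(x^+\in C\mid x,u)$.

By Lemma 1, the square root of the first is within $\rho/(2\sqrt T)\le\varepsilon_0$ of $\sqrt{\mathbb P(x^+\in C\mid x,u)}$. Finally, $dL=O(\Lambda^4)$ and $V_0=O(\Lambda^7)$, so $11\varepsilon_0\le c_2\Lambda^8/\sqrt{\mathcal I_B}$. ∎

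### Proof of Theorem 2

**The family.** Fix a time $j\in\{1,\dots,\mathcal T\}$, parameters $\theta$ and $\Psi$, and noise values $\omega=(\omega_j,\dots,\omega_{\mathcal T-1})$. Let $C(j,\theta,\Psi,\omega)$ be the set of states at time $j$ from which the resulting deterministic closed loop lies outside $X_s$ at some time in $\{j,\dots,\mathcal T\}$. Let $\mathcal C$ be the family of these sets, together with the empty set.

There are at most $\varkappa^{\mathcal T}$ sequences of controller pieces. Along each one, the states are polynomials in $(x,\theta,\Psi,\omega)$ of degree at most $(2\varkappa^2)^{\mathcal T}$. Substitute these into the descriptions of the pieces and of $X_s$, and encode $j$ by one more parameter. This describes $\mathcal C$ by $2^{O(\mathcal T\log\varkappa)}$ polynomials of degree $2^{O(\mathcal T\log\varkappa)}$ in $O(q+nd+n\mathcal T)$ variables, which gives the stated $\ell$.

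**Replacing one transition at a time.** Let $b_j$ be the risk when the first $j$ transitions follow the true system and the remaining ones follow the fitted system. Then $b_0=\hat\beta(\theta,x_0)$ and $b_{\mathcal T}=\beta(\theta,x_0)$.

Let $E$ be the event of failure by time $j$, and let $\omega$ be the fitted noise from time $j+1$ onward. Then

$$b_{j+1}=\mathbb E\Big[1_E+1_{E^c}\,\mathbb P\big(x^+\in C(j+1,\theta,\Psi,\omega)\mid x(j),u(j)\big)\Big],$$

where the inner probability is taken with $\omega$ fixed. The same formula with $\widehat{\mathbb P}$ gives $b_j$. On $E^c$ we have $(x(j),u(j))\in X\times U$, so Theorem 1 and (1) give $|\sqrt{b_{j+1}}-\sqrt{b_j}|\le\varepsilon$. Summing over $j$ proves (8). Taking suprema over $x_0\in X_\eta$ proves (9). ∎

### Proof of Corollary 1

We have $\mathbb E\,\bar{\mathcal B}(x^+)=\int_0^\delta\mathbb P(\mathcal B(x^+)>s)\,ds$, and likewise for the fitted system. By Theorem 1 and (1), the square roots of the two expectations differ by at most $\sqrt\delta\,\varepsilon$. Now apply $(a+b)^2\le(1+\tau)a^2+(1+\tau^{-1})b^2$. ∎

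### Proof of Proposition 1

We use the van der Corput estimate of [26, Prop. 2.1]. For a real polynomial $P$ of degree at most $r$, the average of $e^{iP}$ over a fixed cube has modulus at most $C\|P\|^{-1/r}$. Here $\|P\|$ is the sum of the absolute values of the nonconstant coefficients, and $C$ depends only on $r$ and the cube.

The centers of the admissible cubes lie in a compact set. By linear independence, the polynomial $\langle\xi,h\rangle$, recentered at any point of this set, has norm at least a constant times $|\xi|$. So the modulus of the cube average of $e^{i\langle\xi,h\rangle}$ tends to zero uniformly as $|\xi|\to\infty$. This modulus is continuous in $\xi$ and in the center, and it is strictly below $1$ for $\xi\ne0$. By compactness, it is at most $1-c$ for all $|\xi|\ge1$. Hence

$$\big|\mathbb E[e^{i\langle\xi,h_t\rangle}\mid z_1,\dots,z_{t-k_0}]\big|\le1-cp\qquad(t>k_0,\ |\xi|\ge1).$$

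Subtract these conditional expectations, and split the indices $t>k_0$ by their residue modulo $k_0$. This gives $k_0$ martingale difference sequences, each bounded by $2$ and of length at most $T/k_0$. By the Azuma–Hoeffding inequality, their total exceeds $cpT/8$ in modulus with probability at most $4k_0\exp(-c'(cp)^2T/k_0)$, for an absolute $c'>0$.

Take a union bound over a $(cp/8)$-net of $\{1\le|\xi|\le B\}$ with at most $(24B/(cp))^d$ points. The function $\chi$ is $1$-Lipschitz, and the first $k_0$ terms contribute at most $k_0/T\le cp/8$. Thus, with probability at least $1-\beta_2$, we have $|\chi|\le1-cp/2$ on the whole shell. This gives $\mathcal I_B\ge cpT/2$. ∎

### Proof of Theorem 3

**The system.** Put $M=\lceil8BT\rceil$ and $Y=2\pi M+B+\pi$. Let $\mathcal T$ be the least integer such that $\lambda=2^{1-\mathcal T}$ satisfies $\lambda^2Y^3\le10^{-3}T^{-1/2}$. Then $2\le\mathcal T=O(\log2BT)$ and $\lambda Y\le1$.

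The state is $(a,b,p,p',z)\in X=[-1,1]^5$, with dynamics

$$a^+=\Phi_1u+\varsigma^{(1)},\qquad b^+=4b(1-b)+p'a^2,\qquad p^+=0,\qquad p'^+=p,\qquad z^+=z/2.$$

Only the first row $\Phi_1$ of $\Phi$ and the first noise coordinate $\varsigma^{(1)}$ will be nonzero. Both the experiment and the specification start from $(0,0,1,0,1)$. The unsafe set is

$$X_\delta=\{x\in X:\ z\le2^{-\mathcal T},\ b\le1/2\}.$$

**The two hypotheses.** Let $\xi$ attain the minimum in (3), and write $\chi(\xi)=|\chi(\xi)|e^{i\varphi}$ with $|\varphi|\le\pi$. Put $\alpha=\frac1{10}\min\{1,\mathcal I_B^{-1/2}\}$, so that $\alpha\ge\frac1{10}T^{-1/2}$. Let $w$ have density

$$\frac{1+\alpha\cos w}{2\pi M}\qquad\text{on }[0,2\pi M].$$

The two hypotheses are

$$\mathsf H_0:\ \Phi_1=0,\ \ \varsigma^{(1)}=\lambda w;\qquad\qquad\mathsf H_1:\ \Phi_1=\lambda\xi^\top,\ \ \varsigma^{(1)}=\lambda(w-\varphi).$$

In both cases $a^+=\lambda v$ with $v=s+w$ and $|v|\le Y$. The shift is $s=0$ under $\mathsf H_0$ and $s=\langle\xi,u\rangle-\varphi$ under $\mathsf H_1$.

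**The risks differ.** The variable $p'$ equals $1$ at time $1$ and $0$ at all other times. Hence $b(2)=a(1)^2$, and

$$b(k)=\sin^2\big(2^{k-2}\arcsin a(1)\big)\qquad(k\ge2).$$

All trajectories stay in $X$. The clock $z$ prevents failure before time $\mathcal T$. Writing $a(1)=\lambda v$, failure at time $\mathcal T$ occurs exactly when $\cos\tilde v\ge0$, where $\tilde v=\lambda^{-1}\arcsin(\lambda v)$.

We have $|\tilde v-v|\le\lambda^2Y^3\le\alpha/100$. The events $\{\cos\tilde v\ge0\}$ and $\{\cos v\ge0\}$ can therefore differ only when $v$ is within $\alpha/100$ of $\pi/2+\pi\mathbb Z$. This has probability at most $\alpha/100$. Direct integration gives

$$\mathbb P(\cos v\ge0)=\frac12+\frac\alpha\pi\cos s.$$

Under $\mathsf H_1$, the shift covers a closed interval of length at least $2$ as $u$ ranges over $U$. So some $u^*\in U$ gives a shift at distance at least $1$ from $2\pi\mathbb Z$. For the constant controller $u^*$, the two risks differ by at least

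$$\alpha\Big(\frac{1-\cos1}{\pi}-\frac1{50}\Big)\ge\frac\alpha8.$$

**The data laws are close.** Under both hypotheses, the trajectory is the same function of the independent variables $v_1,\dots,v_T$. Under $\mathsf H_1$, the variable $v_t$ has density $(1+\alpha\cos(v-s_t))/(2\pi M)$ on $[s_t,s_t+2\pi M]$, where $s_t=\langle\xi,h_t\rangle-\varphi$.

Keep this formula for the density, but replace the interval by $[0,2\pi M]$. This changes the law of $v_t$ by at most $|s_t|/(\pi M)\le2B/M$ in total variation. It therefore changes the joint law by at most $1/4$.

The Kullback–Leibler divergence of the modified law of $v_t$ from its law under $\mathsf H_0$ is at most their chi-square divergence, which is at most $2\alpha^2(1-\cos s_t)$. By the choice of $\varphi$,

$$\sum_t(1-\cos s_t)=T\big(1-|\chi(\xi)|\big)\le\mathcal I_B.$$

The total divergence is thus at most $2\alpha^2\mathcal I_B\le1/50$, and Pinsker's inequality bounds the corresponding total variation by $1/10$. The two data laws are therefore within $1/4+1/10<1/2$ in total variation.

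For any estimator, the event that it lies strictly within $\alpha/16$ of the risk under $\mathsf H_0$ is disjoint from the corresponding event for $\mathsf H_1$. The two error probabilities consequently sum to at least $1/2$, so one of them is at least $1/4$. Since $\alpha/16=\frac1{160}\min\{1,\mathcal I_B^{-1/2}\}$, the theorem follows. ∎
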